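\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\err}{O(N^{-1/2})}

\title{Overlap fluctuations in the ergodic region of the analogical neural network: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two theorems of Barra, Genovese and Guerra on the Hopfield model with Gaussian patterns, at load $\alpha>0$ and without external fields. Their formulas for the overlap fluctuations were obtained from a system of nonlinear differential equations, closed by assuming Gaussian behavior. We derive them from three linear equations, without that assumption, in the whole region $\beta(1+\sqrt\alpha)<1$. We also show that this is exactly the region where the pair of rescaled overlaps has bounded fourth moment. Their replica symmetric free energy, which is the explicit part of an exact sum rule, is recovered by a condensed form of their interpolation.
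\end{abstract}

\section{Introduction}

The Hopfield network \cite{hopfield} with a number of patterns proportional to the number of neurons is a basic example of a disordered system. The replica theory of Amit, Gutfreund and Sompolinsky (AGS) \cite{ags} predicts that it loses ergodicity on the line $\beta_c=1/(1+\sqrt\alpha)$, where $\alpha$ is the load.

Much is now rigorously known about its free energy. The high temperature phase is treated in \cite{talahop} for binary patterns, fluctuations of the free energy are studied in \cite{bg,choolee}, and variational formulas at all temperatures have recently appeared \cite{ccm,ali}. None of these results is needed below.

For Gaussian patterns, that is, for the analogical network, Barra, Genovese and Guerra \cite{bgg} gave two theorems. The first computes the replica symmetric free energy, defined by dropping the overlap fluctuations from a sum rule. The second, which takes most of the work, gives the covariances of the two rescaled overlaps in the ergodic region and finds the critical line from their divergence. Its derivation starts from a streaming equation and assumes that the fluctuations are Gaussian. This leads to nine coupled quadratic differential equations, three of which are then integrated. Earlier, Barra and Guerra \cite{bg} had obtained Gaussian limits for the overlaps in a smaller region, determined by the moments of the partition function. We know of no previous proof of the covariance formulas for this model up to the critical line.

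Our main point is that the second theorem needs no evolution in an interpolation parameter. The three covariances satisfy three linear equations in the original state, up to errors controlled by fourth moments. Two equations come from integration by parts. The third says that the Gaussian Poincar\'e inequality is almost an equality for the correlation between one neuron and the hidden units. This already gives the theorem under a weaker hypothesis than that of \cite{bgg}, and a second moment estimate then removes the hypothesis for $\beta<\beta_c$. For the first theorem the gain is modest. We keep the interpolating state of \cite{bgg}, which enters the statement, and only shorten the computation.

The tools have their own history. Linear systems for overlap covariances are familiar from the cavity method \cite{talabook,gt}. The two-sided Poincar\'e inequality is due to Houdr\'e and Kagan \cite{hk}. Oddness in the couplings of one spin is combined with the ordinary Poincar\'e inequality in \cite{dyson} to bound a spin glass susceptibility from above. Our moment estimate uses the tilted Gaussian measure of \cite{bg} and follows Talagrand's method of truncation, convexity and concentration \cite{talahop,talabook}.

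Sec.~\ref{model} fixes the notation. Sec.~\ref{rs} deals with the free energy, and Sec.~\ref{fluct}, whose proofs are independent of it, with the fluctuations and the critical line. Sec.~\ref{end} contains some closing comments.

\section{The analogical neural network}\label{model}

There are $N$ neurons $\sigma_i=\pm1$ and $k$ patterns, whose entries $\xi_i^\mu$ are independent standard Gaussians. We fix $\beta>0$, write $\alpha=k/N$, and assume that $\alpha\to\alpha_\infty\in(0,\infty)$ as $N\to\infty$. We set
\[
\lambda=\beta\sqrt\alpha,\qquad \beta_c=\frac1{1+\sqrt{\alpha_\infty}}.
\]
The Hamiltonian and the quenched pressure are
\[
H_N(\sigma)=-\frac1N\sum_{\mu=1}^k\sum_{i<j}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j,
\qquad
A_N=\frac1N\E\log\sum_\sigma e^{-\beta H_N(\sigma)}.
\]
Let $\gamma$ denote the standard Gaussian measure, in any dimension. Restoring the terms $i=j$ and linearizing the squares with hidden units $z\in\mathbb R^k$, we find $A_N=N^{-1}\E\log Z-\alpha\beta/2$, where
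\[
Z=\sum_\sigma\int e^{X(\sigma,z)}\,d\gamma(z),\qquad
X(\sigma,z)=\sqrt{\frac\beta N}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu .
\]
We write $\omega$ for the corresponding Boltzmann state on pairs $(\sigma,z)$, $\Omega$ for its product over replicas $(\sigma^a,z^a)$, and $\av{\cdot}=\E\,\Omega(\cdot)$. The overlaps and their rescaled versions are
\[
q_{ab}=\frac{\sigma^a\cdot\sigma^b}N,\qquad p_{ab}=\frac{z^a\cdot z^b}k,\qquad
x_{ab}=\sqrt N\,q_{ab},\qquad y_{ab}=\sqrt k\,p_{ab}.
\]
We abbreviate $x=x_{12}$ and $y=y_{12}$. In the ergodic region these are the variables $\xi_{12},\eta_{12}$ of \cite{bgg}. Note that
\begin{equation}\label{cov}
\E\,X(\sigma^1,z^1)X(\sigma^2,z^2)=\beta k\,q_{12}p_{12}=\lambda xy .
\end{equation}

The symbol $|\cdot|$ is the Euclidean norm, also for matrices and tensors. Under $\omega$ and given $\sigma$, the vector $z$ is Gaussian with identity covariance and mean of norm at most $\sqrt\beta\,|\xi|$. Hence Boltzmann averages of polynomials, and their derivatives in $\xi$, grow at most polynomially in $\xi$. This justifies the integrations by parts and Hermite expansions below. It also shows that each moment of $x$ and $y$ is at most polynomial in $N$. The constants $c,C>0$ do not depend on $N$ and may change from line to line.

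\section{The replica symmetric free energy}\label{rs}

Fix $\bar q\in[0,1]$ and $\bar p\ge0$ with $\beta(1-\bar q)<1$, so that the formula below is defined. Take independent standard Gaussian vectors $\eta\in\mathbb R^N$, $\tilde\eta\in\mathbb R^k$, and compare $X$ with the one-body field
\[
Y=\sqrt{\alpha\beta\bar p}\;\eta\cdot\sigma+\sqrt{\beta\bar q}\;\tilde\eta\cdot z .
\]
The covariance of $X$ minus that of $Y$ is
\[
\kappa_{ab}=\beta k\big[(q_{ab}-\bar q)(p_{ab}-\bar p)-\bar q\bar p\big],
\qquad\text{so that}\quad \kappa_{11}=\beta(1-\bar q)|z|^2-\beta k\bar p .
\]
We interpolate between the two fields while compensating for the difference of their variances:
\[
\varphi(t)=\frac1N\E\log\sum_\sigma\int
e^{\sqrt t\,X+\sqrt{1-t}\,Y+(1-t)\kappa_{11}/2}\,d\gamma(z)-\frac{\alpha\beta}2 .
\]
The associated average $\av{\cdot}_t$ is that of \cite{bgg}. Given $\sigma$, the vector $z$ is still Gaussian, so integrability holds as before. We have $\varphi(1)=A_N$, and Gaussian integration by parts gives
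\[
N\varphi'(t)=\tfrac12\av{\kappa_{11}-\kappa_{12}}_t-\tfrac12\av{\kappa_{11}}_t=-\tfrac12\av{\kappa_{12}}_t .
\]
At $t=0$ all variables decouple, and $\varphi(0)$ is read off from $\sum_{s=\pm1}e^{hs}=2\cosh h$ and
$\int e^{bs+as^2/2}d\gamma(s)=(1-a)^{-1/2}e^{b^2/(2(1-a))}$. Integrating $\varphi'$, we obtain the first theorem of \cite{bgg}.

\begin{theorem}\label{thm1}
For all $N,k$, and all $\bar q\in[0,1]$, $\bar p\geq 0$ with $\beta(1-\bar q)<1$,
\[
A_N=A^{RS}(\bar q,\bar p)-\frac{\alpha\beta}2\int_0^1\av{(q_{12}-\bar q)(p_{12}-\bar p)}_t\,dt .
\]
Here the replica symmetric pressure, which remains when the overlap fluctuations are dropped, is
\begin{align*}
A^{RS}(\bar q,\bar p)={}&\log2+\int\log\cosh\big(\sqrt{\alpha\beta\bar p}\,s\big)\,d\gamma(s)
+\frac\alpha2\log\frac1{1-\beta(1-\bar q)}\\
&+\frac{\alpha\beta}2\,\frac{\bar q}{1-\beta(1-\bar q)}
-\frac{\alpha\beta}2\,\bar p(1-\bar q)-\frac{\alpha\beta}2 .
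\end{align*}
\end{theorem}

\begin{remark}
Stationarity in $\bar q$ and $\bar p$ gives the self-consistency equations
\[
\bar p=\frac{\beta\bar q}{(1-\beta(1-\bar q))^2},\qquad
\bar q=\int\tanh^2\big(\sqrt{\alpha\beta\bar p}\,s\big)\,d\gamma(s).
\]
As in \cite{bgg}, it is not claimed that the remainder in the sum rule vanishes at all temperatures. It does vanish in the limit for $\beta<\beta_c$ and $\bar q=\bar p=0$, by Remark~\ref{ann}.
\end{remark}

\section{Overlap fluctuations and the critical line}\label{fluct}

We say that the fluctuations are \emph{regular} along a sequence of sizes $N\to\infty$ if $\av{x^4+y^4}$ stays bounded along it. This is weaker than the Gaussian assumption of \cite{bgg}, which expresses the fourth moments through finite covariances. We first show that regularity determines the covariances and forces $\beta<\beta_c$. We then show that it holds for every $\beta<\beta_c$.

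\begin{proposition}\label{linear}
If the fluctuations are regular along a sequence, then $\beta<1$ and, along that sequence,
\begin{align}
(1-\beta)^2\av{y^2}&=1+\lambda\av{xy}+\err,\label{L1}\\
(1-\beta)^2\av{xy}&=\lambda\av{x^2}+\err,\label{L2}\\
\av{xy}&=\lambda\av{y^2}+\err.\label{L3}
\end{align}
\end{proposition}

\begin{proof}
By H\"older's inequality, any product of at most four factors $x_{ab},y_{ab}$ with $a\ne b$ has bounded mean absolute value.

\smallskip
\emph{The hidden units.} Let $F$ be a polynomial in $s$ replicas. Integration by parts in $z^1_\mu$ gives
\[
\Omega(z^1_\mu F)=\Omega(\partial_{z^1_\mu}F)+\sqrt{\beta/N}\,\sum_i\xi_i^\mu\,\Omega(\sigma_i^1F).
\]
We take the expectation, integrate by parts in $\xi_i^\mu$, and move the term containing $q_{11}=1$ to the left:
\begin{equation}\label{ibp}
(1-\beta)\av{z^1_\mu F}=\av{\partial_{z^1_\mu}F}
+\beta\sum_{a=2}^s\av{q_{1a}z^a_\mu F}-s\beta\av{q_{1,s+1}z^{s+1}_\mu F}.
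\end{equation}
Put $f_a=(1-\beta)p_{aa}-1$. Choosing $s=1$, $F=z^1_\mu f_1/k$ and summing over $\mu$, we get
\[
\av{f_1^2}=\frac1k\big(2+2\av{f_1}-\lambda\av{xyf_1}\big)
\le\frac Ck\big(1+\av{f_1^2}^{1/2}\big).
\]
Thus $\av{f_1^2}=O(1/N)$. In particular $\beta<1$, since otherwise $f_1\le-1$.

Next choose $s=2$ and $F=z^2_\mu\,y/\sqrt k$ or $F=z^2_\mu\,x/\sqrt k$, where the superscript is the replica index. Summing over $\mu$ gives, respectively,
\begin{align*}
(1-\beta)\av{y^2}&=\av{p_{22}}+\lambda\av{p_{22}\,xy}-2\beta N^{-1/2}\av{x_{13}y_{23}\,y},\\
(1-\beta)\av{xy}&=\lambda\av{p_{22}\,x^2}-2\beta N^{-1/2}\av{x_{13}y_{23}\,x}.
\end{align*}
Multiply by $1-\beta$ and write $(1-\beta)p_{22}=1+f_2$. The terms containing $f_2$ are $\err$ by Cauchy--Schwarz. This proves \eqref{L1} and \eqref{L2}.

\smallskip
\emph{The neurons.} A centered function $u$ of a standard Gaussian vector satisfies \cite{hk}
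\begin{equation}\label{HK}
0\le\E|\nabla u|^2-\E|u|^2\le\tfrac12\E|\nabla^2u|^2 .
\end{equation}
Indeed, on the Hermite component of degree $n\ge1$ this reads $0\le n-1\le n(n-1)/2$. For vector-valued $u$ one sums over coordinates.

Fix a neuron $i$, and put $w=\sigma_iz$ and $u=\omega(w)\in\mathbb R^k$. The change of variable $\sigma_i\to-\sigma_i$ shows that $u$ is an odd function of the row $(\xi_i^\mu)_{\mu\le k}$. So \eqref{HK} applies in this row, conditionally on the others. The row enters $X$ as a field coupled to $w$, and therefore
\[
\nabla u=\sqrt{\beta/N}\,(P-u\otimes u),\qquad
\nabla^2u=(\beta/N)\,\omega\big((w-u)^{\otimes3}\big),
\]
where $P=\omega(w\otimes w)=\omega(z\otimes z)$. Writing products of averages with replicas, and using the symmetry between neurons, we have
\[
\E|u|^2=\sqrt\alpha\,\av{xy},\qquad
\E|P|^2=k\av{y^2},\qquad
\E\,u\cdot Pu=kN^{-1/2}\av{x_{13}y_{12}y_{23}}.
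\]
Now $|P-u\otimes u|^2=|P|^2-2u\cdot Pu+|u|^4$, and $|u|^4=\omega(u\cdot w)^2\le u\cdot Pu$. Hence
\[
\E|\nabla u|^2=\alpha\beta\av{y^2}+\err .
\]
Finally, $T=(w^1-u)\cdot(w^2-u)$ is the average of $(w^1-w^3)\cdot(w^2-w^4)$ over replicas $3$ and $4$, and $|w^a\cdot w^b|=\sqrt k\,|y_{ab}|$. By Jensen's inequality,
\[
\E|\nabla^2u|^2=\frac{\beta^2}{N^2}\av{T^3}
\le\frac{64\beta^2k^{3/2}}{N^2}\av{|y|^3}=\err .
\]
So \eqref{HK} gives $\sqrt\alpha\,\av{xy}=\alpha\beta\av{y^2}+\err$, which is \eqref{L3}.
\end{proof}

The system is solved by substituting \eqref{L3} into \eqref{L1}:
\begin{equation}\label{solve}
\big[(1-\beta)^2-\alpha\beta^2\big]\av{y^2}=1+\err .
\end{equation}
Since $\av{y^2}$ is nonnegative and bounded, the bracket has a strictly positive limit. Together with $\beta<1$, this says that \emph{regularity along any sequence implies $\beta<\beta_c$}. Equation \eqref{solve} then gives $\av{y^2}$, \eqref{L3} gives $\av{xy}$, and \eqref{L2} gives $\av{x^2}$.

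At this point we have recovered the conclusions of \cite{bgg} under a weaker hypothesis. The next statement removes the hypothesis.

\begin{proposition}\label{regular}
If $\beta<\beta_c$, then $\sup_N\av{x^4+y^4}<\infty$.
\end{proposition}

\begin{proof}
We may take $N$ large. Put $r=1/(1-\beta)$. Let $\E_0$ be the average over independent replicas in which $\sigma$ is uniform and $z$ is an independent $\mathcal N(0,rI)$ vector. Define
\[
\rho=e^{X-\beta|z|^2/2},\qquad W=\E_0\rho=Z/\E Z .
\]
Then $\omega(F)=\E_0[F\rho]/W$. By \eqref{cov}, $\E\rho=1$, and the weights $\rho_1,\rho_2$ of two replicas satisfy $\E\rho_1\rho_2=e^{\lambda xy}$.

\smallskip
\emph{A second moment.} The condition $\beta<\beta_c$ means $\lim\lambda r<1$. Fix $\theta>1$ and $a<1$ with $\theta^3\lambda^2r^2\le a$ for large $N$. Let $\chi$ be the indicator of $|z|^2\le\theta rk$, and $\chi_b$ its value on replica $b$. Chernoff's bound gives $\E_0(1-\chi)\le e^{-cN}$. Under $\E_0$, given $x$ and $z^1$, the variable $y$ is centered Gaussian with variance $rp_{11}$. Using also $\cosh s\le e^{s^2/2}$, we find
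\[
\E_0\big[\chi_1e^{\theta\lambda xy}\big]\le\E_0e^{ax^2/2}
=\int\cosh^N\!\big(s\sqrt{a/N}\big)\,d\gamma(s)\le(1-a)^{-1/2}.
\]
Under $\E_0$, both $x$ and $y$ are normalized sums of independent centered variables, and each of their moments is bounded. H\"older's inequality therefore yields
\begin{equation}\label{second}
\E_0\big[\chi_1(1+x^8+y^8)e^{\lambda xy}\big]\le C .
\end{equation}

\emph{The denominator.} Let $V=\E_0[\chi\rho]\le W$, viewed as a function of $\xi$. We have $\E V\to1$ and, by \eqref{second},
\[
\E V^2+\E|\nabla V|^2=\E_0\big[\chi_1\chi_2(1+\lambda xy)e^{\lambda xy}\big]\le C .
\]
By the Paley--Zygmund and Markov inequalities, there is a constant $L$ such that the set $S=\{V\ge1/2,\ |\nabla V|\le L\}$ has probability at least $c$. Let $d$ be the Euclidean distance from $\xi$ to $S$. The function $\log V$ is convex, so it lies above its tangent planes at points of $S$. This gives
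\[
\log V\ge-\log2-2Ld .
\]
Gaussian concentration for $1$-Lipschitz functions states that $\PP(|d-\E d|\ge t)\le2e^{-t^2/2}$. Taking $t=\E d$ and using $\PP(d=0)\ge c$, we see that $\E d\le C$. The same tail bound then gives
\begin{equation}\label{neg}
\E W^{-2}\le4\,\E e^{4Ld}\le C .
\end{equation}

\emph{Back to the quenched state.} Let $F\ge0$ depend on $s\le2$ replicas. We have $\Omega(F)\le\Omega(F^2)^{1/2}=W^{-s/2}\,\E_0[F^2\rho_1\cdots\rho_s]^{1/2}$. So Cauchy--Schwarz and \eqref{neg} give
\[
\av F\le C\,\E_0\big[F^2\,\E(\rho_1\cdots\rho_s)\big]^{1/2}.
\]
With $s=2$ and \eqref{second}, this yields $\av{\chi_1(x^4+y^4)}\le C$. With $s=1$ it yields $\av{1-\chi_1}\le Ce^{-cN}$. Since $\av{x^8+y^8}$ is at most polynomial in $N$, Cauchy--Schwarz shows that $\av{(1-\chi_1)(x^4+y^4)}\to0$.
\end{proof}

The two propositions and \eqref{solve} prove the second theorem of \cite{bgg}, in the following unconditional form.

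\begin{theorem}\label{thm2}
Let $\alpha=k/N\to\alpha_\infty\in(0,\infty)$. For $0<\beta<\beta_c=1/(1+\sqrt{\alpha_\infty})$ the overlap fluctuations are regular, and
\begin{align*}
N\av{q_{12}^2}&=\frac{(1-\beta)^2}{(1-\beta)^2-\alpha\beta^2}+\err,\\
\sqrt{Nk}\,\av{q_{12}p_{12}}&=\frac{\beta\sqrt\alpha}{(1-\beta)^2-\alpha\beta^2}+\err,\\
k\av{p_{12}^2}&=\frac1{(1-\beta)^2-\alpha\beta^2}+\err .
\end{align*}
This regime ends on the AGS line. The three limits diverge as $\beta\uparrow\beta_c$, and for every $\beta\ge\beta_c$ one has $\av{N^2q_{12}^4+k^2p_{12}^4}\to\infty$.
\end{theorem}

\begin{remark}\label{ann}
In \cite{bg} the ergodic region is defined by the validity of the annealed approximation. This leads to the same line. For $\beta<1$ we have $A_N-A^{RS}(0,0)=N^{-1}\E\log W$. If $\beta<\beta_c$, Jensen's inequality and \eqref{neg} give $-C\le\E\log W\le0$, so that
\[
A_N=\log2-\frac\alpha2\log(1-\beta)-\frac{\alpha\beta}2+O(1/N).
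\]
For $\beta\ge1$ the annealed pressure is infinite. For $\beta_c<\beta<1$ its failure follows from a standard argument on spiked matrices, which plays no role in the proofs above. Let $\ell$ be the largest eigenvalue of $k^{-1}\sum_\mu\xi^\mu\otimes\xi^\mu$. Under $\PP$ it tends to $(1+\alpha_\infty^{-1/2})^2$ \cite{geman}. Under $W\,d\PP$, given a uniform $\sigma$, the patterns are independent centered Gaussian vectors with variance $r>1+\alpha_\infty^{-1/2}$ along $\sigma$ and variance $1$ in the orthogonal directions. In this case $\ell$ tends to the strictly larger value $r+r/(\alpha_\infty(r-1))$ \cite{bs}. Let $B$ be the event that $\ell$ is below the midpoint of the two limits. Gaussian concentration for $\sqrt\ell$ gives
\[
\E\sqrt W\le(\E\,W\mathbf 1_B)^{1/2}+\PP(B^c)^{1/2}\le Ce^{-cN}.
\]
By Jensen's inequality, $\limsup_N\,(A_N-A^{RS}(0,0))<0$.
\end{remark}

\section{Conclusions and outlook}\label{end}

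In the absence of external fields, the covariances of the overlaps in the ergodic region and the position of the critical line both follow from the linear system \eqref{L1}--\eqref{L3}. Its derivation needs only bounded fourth moments, and these are bounded exactly when $\beta<\beta_c$.

The argument uses the spin-flip symmetry to center $\omega(\sigma_iz)$, so it would have to be modified in an external field. It also does not give the size of the overlaps on the critical line, where the cubic terms that we treated as errors should become relevant.

\begin{thebibliography}{99}

\bibitem{ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.

\bibitem{ags} D.J. Amit, H. Gutfreund, H. Sompolinsky, \emph{Storing infinite numbers of patterns in a spin-glass model of neural networks}, Phys. Rev. Lett. \textbf{55}, 1530--1533 (1985).

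\bibitem{bs} J. Baik, J.W. Silverstein, \emph{Eigenvalues of large sample covariance matrices of spiked population models}, J. Multivariate Anal. \textbf{97}, 1382--1408 (2006).

\bibitem{bgg} A. Barra, G. Genovese, F. Guerra, \emph{The replica symmetric behavior of the analogical neural network}, arXiv:0911.3096.

\bibitem{bg} A. Barra, F. Guerra, \emph{About the ergodic regime in the analogical Hopfield neural networks. Moments of the partition function}, J. Math. Phys. \textbf{49}, 125217 (2008); arXiv:0911.3515.

\bibitem{ccm} F. Camilli, P. Contucci, E. Mingione, \emph{The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618.

\bibitem{choolee} H. Choo, J.O. Lee, \emph{Free energy and fluctuations of generalized bipartite Sherrington--Kirkpatrick models and generalized Hopfield models}, arXiv:2610.29055.

\bibitem{geman} S. Geman, \emph{A limit theorem for the norm of random matrices}, Ann. Probab. \textbf{8}, 252--261 (1980).

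\bibitem{gt} F. Guerra, F.L. Toninelli, \emph{Central limit theorem for fluctuations in the high temperature region of the Sherrington--Kirkpatrick spin glass model}, arXiv:cond-mat/0201092.

\bibitem{hopfield} J.J. Hopfield, \emph{Neural networks and physical systems with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554--2558 (1982).

\bibitem{hk} C. Houdr\'e, A. Kagan, \emph{Variance inequalities for functions of Gaussian variables}, J. Theoret. Probab. \textbf{8}, 23--30 (1995).

\bibitem{talahop} M. Talagrand, \emph{Rigorous results for the Hopfield model with many patterns}, Probab. Theory Related Fields \textbf{110}, 177--276 (1998).

\bibitem{talabook} M. Talagrand, \emph{Spin Glasses: A Challenge for Mathematicians}, Springer (2003).

\bibitem{dyson} \emph{Replica symmetry breaking in long-range spin glasses: the Dyson hierarchical model and the one-dimensional ring, with and without a random field}, preprint, arXiv:2612.47081.

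\end{thebibliography}

\end{document}
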